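# Approximating Evidence of Non-Negligible Weight with Polylogarithmically Many Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Dempster's rule is tractable for evidence that forms a hierarchy, but the largest hierarchy inside a body of evidence may consist of a single piece. We ask how many hierarchies are needed to reproduce all combined beliefs up to an additive error $\varepsilon$, when new focal elements may be introduced. For simple support functions of weight at least $\delta$ over $n$ states, we show that $O(\delta^{-1}\varepsilon^{-5}\log^7(n/\delta\varepsilon))$ hierarchies suffice, regardless of the number of pieces and of their conflict. For small fixed $\varepsilon$, the linear dependence on $1/\delta$ is necessary, and $\Omega(\log n)$ hierarchies can be needed even when all masses are $1/2$. If $\delta$ and $\varepsilon$ are fixed and the weight of conflict is $O(\log n)$, we show more: the evidence that is discarded to obtain a hierarchy can be replaced by $O(\log^4 n)$ single pieces. For small fixed $\varepsilon$, we prove that $\Omega(\log^3 n/\log\log n)$ pieces can be necessary, even if any hierarchy may be added for free.

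## 1 INTRODUCTION

In Dempster-Shafer Theory [Shafer, 1976], independent pieces of evidence are pooled by Dempster's rule. Computing the pooled beliefs is #P-hard [Orponen, 1990], which has directed attention to evidence of special shape. Barnett [1981] handles evidence for and against single states, and Shafer and Logan [1987] handle evidence for and against the nodes of a hierarchy. Pinto Prieto and de Haan [2022] study how far arbitrary evidence is from this shape. They show that discarding as little as possible to reach a hierarchy amounts to finding a minimum vertex cover.

A small example shows how much may have to be discarded. A machine has $N\ge3$ components, and either it is sound or exactly two components are faulty. Each component $u$ passes a test, which gives mass $1/2$ to the proposition that $u$ works. No two tests fit in one hierarchy. Yet if the tests of $u$ and $v$ are both dropped, the plausibility of the double fault $\{u,v\}$ rises from $1/4$ to $1$, however the other tests are reweighted. A faithful selection from the given tests therefore needs $N-1$ hierarchies.

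This count describes how the evidence is presented, whereas a user sees only the beliefs that it produces. So we ask: *how many hierarchies does it take to produce almost the same beliefs, on every proposition?* In the example, $O(\log N)$ suffice for any fixed error.

Earlier approximations of belief functions shorten the list of focal elements of a mass function [Tessem, 1993, Denœux, 2001, Afifi, 2026], or estimate individual beliefs by sampling [Wilson, 1991]. They do not return structured evidence whose combination is close to the original. We know of no earlier study of the number of hierarchies needed for this. The closest analogue is the dimension reduction of Johnson and Lindenstrauss [1984], which preserves $n^2$ distances where we must preserve $2^n$ beliefs.

**Contributions** All results concern simple support functions over $n$ states, and additive error $\varepsilon$.

- If all weights are at least $\delta$, then $O(\delta^{-1}\varepsilon^{-5}\log^7(n/\delta\varepsilon))$ hierarchies suffice, each of depth one (Theorem 5.1).
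- Suppose that we keep any part of the evidence, such as a largest partial hierarchy. If the other pieces have weight at least $\delta$ and add weight of conflict $\kappa$, they can be replaced by a number of pieces polynomial in $\kappa$, $\log n$, $1/\delta$ and $1/\varepsilon$ (Theorem 4.4). This number is $O(\log^4n)$ for fixed $\delta,\varepsilon$ and $\kappa=O(\log n)$.
- For small fixed $\varepsilon$, some bodies need $\Omega(1/\delta)$ hierarchies (Theorem 6.1). Others, with masses $1/2$ and no conflict, need either $\Omega(\log n)$ hierarchies or $\Omega(\log^3n/\log\log n)$ additional pieces (Theorem 6.2).

**Outline** Section 2 fixes notation, and Section 3 gives tools for comparing bodies of evidence. Sections 4 and 5 contain the two constructions, and Section 6 the lower bounds. Statements marked $\star$ are proved in the appendix.

## 2 PRELIMINARIES

Throughout, $\Theta$ is a frame of $n\ge2$ states, $0<\delta\le1$ and $0<\varepsilon\le1/2$. We write $x=e^{\pm\eta}y$ for $e^{-\eta}y\le x\le e^{\eta}y$. Running times count operations on real numbers at unit cost.

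**Definition 2.1** (Body of evidence). A *piece* $(A_i,w_i)$, with $A_i\subseteq\Theta$ and *weight* $0<w_i<\infty$, is the simple support function with mass $1-e^{-w_i}$ on the focal element $A_i$ and the remaining mass on $\Theta$. It *excludes* the states outside $A_i$. A *body* is a finite list of pieces, and $E\cup E'$ denotes concatenation. We write $T_\theta$ for the set of pieces that exclude $\theta$, and $w(J)$ for the total weight of a set $J$ of pieces.

**Definition 2.2** (Dempster's rule). Give each piece of $E$ an independent Poisson count with mean $w_i$, and call the piece *active* if its count is positive. A state *survives* if no active piece excludes it. With $X$ the set of survivors, put
$$F_E(A)=\Pr[X\cap A\ne\emptyset],\qquad \mathrm{Plau}_E(A)=\frac{F_E(A)}{F_E(\Theta)},\qquad \mathrm{Bel}_E(A)=1-\mathrm{Plau}_E(\overline A).$$
These are the plausibility and belief given by Dempster's rule. The *weight of conflict* of $E$ is $-\ln F_E(\Theta)$.

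Splitting a piece into copies with the same total weight does not change $F_E$. Pieces with $A_i\in\{\emptyset,\Theta\}$ change $F_E$ only by a constant factor. We allow them in constructions and delete them at the end.

**Definition 2.3** (Hierarchical and flat bodies). A *hierarchy* is a family of sets, any two of which are nested or disjoint. A body is *hierarchical* if each focal element is a member, or the complement of a member, of one fixed hierarchy. It is *flat* if this hierarchy can be chosen to consist of pairwise disjoint sets.

Two sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $\overline A\cap\overline B$ are all nonempty. This is the total conflict of Pinto Prieto and de Haan [2022]. As they show, a body is hierarchical exactly when no two of its focal elements cross. To obtain the hierarchy, take from each focal element and its complement the one that avoids a fixed state.

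**Definition 2.4** (Closeness). Bodies $E$ and $E'$ are *$\varepsilon$-close* if $|\mathrm{Bel}_E(A)-\mathrm{Bel}_{E'}(A)|\le\varepsilon$ for all $A\subseteq\Theta$. Equivalently, all their plausibilities differ by at most $\varepsilon$.

## 3 COMPARING BODIES OF EVIDENCE

### 3.1 EXACT AGREEMENT

If no error is allowed, new focal elements are of no use. This follows from the uniqueness of weights of evidence [Shafer, 1976, Chapter 5].

**Proposition 3.1.** *The least number of hierarchical bodies whose union has belief function $\mathrm{Bel}_E$ is the chromatic number of the crossing graph on the focal elements of $E$ other than $\emptyset$ and $\Theta$.*

*Proof.* The belief function determines the law of $X$ given $X\neq\emptyset$. For nonempty $S$, it therefore determines
$$\ln\frac{\Pr[S\subseteq X]}{\Pr[X=\Theta]}=\sum_{i:\,S\subseteq A_i\ne\Theta}w_i .$$
Downward induction on $S$ recovers the total weight on each nonempty proper subset. So all bodies with this belief function have the same such focal elements, and these must be divided into classes without crossings. □

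### 3.2 APPROXIMATE AGREEMENT

For nonempty $S$, let
$$c_E(S)=w\Big(\bigcap_{\theta\in S}T_\theta\Big)$$
be the total weight of the pieces that exclude all of $S$. Unlike $F_E$, this quantity is linear in the weights. The next lemma shows that it controls $F_E$. The proof is an interpolation in the manner of Slepian [1962], and Corradini and Strokorb [2024] prove a closely related ordering result for max-stable laws.

**Lemma 3.2.** *Let $A\subseteq\Theta$ and $a\in\mathbb R$. If $c_{E'}(S)\ge c_E(S)+a$ for all nonempty $S\subseteq A$, then $F_{E'}(A)\le e^{-a}F_E(A)$.*

*Proof.* Conditioning on whether piece $j$ is active gives, for any body,
$$\frac{\partial F(A)}{\partial w_j}=-\Pr[X\cap A\neq\emptyset\text{ and }j\text{ excludes all of }X\cap A].$$
Let $E_t$ consist of $E$ with weights multiplied by $1-t$ and $E'$ with weights multiplied by $t$, and let $X_t$ be its set of survivors. Then
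$$\frac{d}{dt}F_{E_t}(A)=-\mathbb E\big[(c_{E'}-c_E)(X_t\cap A)\,;\,X_t\cap A\ne\emptyset\big]\le-aF_{E_t}(A).$$
Integrate over $t\in[0,1]$. □

**Lemma 3.3.** *If $b>0$ and $|bF_{E'}(A)-\mathrm{Plau}_E(A)|\le\alpha$ for all $A$, then $E$ and $E'$ are $2\alpha$-close.*

*Proof.* We have $|\mathrm{Plau}_{E'}(A)-bF_{E'}(A)|=\mathrm{Plau}_{E'}(A)\,|1-bF_{E'}(\Theta)|\le\alpha$. □

## 4 SUMMARIZING THE EVIDENCE OUTSIDE A HIERARCHY

In this section we replace many pieces by few. We spread each piece over several buckets and merge the contents of each bucket. The pattern of buckets is that of superimposed codes [Kautz and Singleton, 1964] and sparse embeddings [Kane and Nelson, 2014].

### 4.1 SPREADING EVIDENCE OVER BUCKETS

**Definition 4.1** (Sparse family). Let $\Delta\ge1$. A *$(\delta,\Delta)$-family* is a list of sets $B_i\subseteq\Theta$ with weights $w_i\ge\delta$, such that each state lies in sets of total weight at most $\Delta$.

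Given such a family and $0<\gamma\le1/8$, put
$$d=\Delta/\delta,\qquad q=\lceil4d/\gamma\rceil,\qquad L=\lceil2\gamma^{-1}\log_2(n^2d)\rceil,\qquad\omega=2\delta/L.$$
We ignore empty sets and split each other set into $\lfloor w_i/\delta\rfloor$ copies of equal weight. We may thus assume that $\delta\le w_i<2\delta$. Each state then lies in at most $d$ sets, and there are at most $nd$ sets.

There are $L$ *rounds*, each with its own $q$ *buckets*. In round $\ell$, a map $g_\ell$ assigns a bucket to each index $i$. Round $\ell$ is a *collision for $(i,\theta)$* if $g_\ell(i)=g_\ell(i')$ for some $i'\ne i$ with $\theta\in B_{i'}$. Here $\theta$ need not lie in $B_i$.

**Lemma 4.2.** *In time polynomial in $n$, $d$ and $1/\gamma$, one can choose the maps so that every pair $(i,\theta)$ has at most $\gamma L$ collisions.*

*Proof.* Let $k(i,\theta)$ count the collisions so far, and let $\Phi=\sum_{i,\theta}2^{k(i,\theta)}$. Initially $\Phi\le n^2d$. In the next round, charge $2^{k(i,\theta)}$ for each triple $(i,\theta,i')$ such that $i'\neq i$, $\theta\in B_{i'}$, and $i,i'$ share a bucket. The increase of $\Phi$ is at most the amount charged.

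All possible charges sum to at most $d\Phi$. Placing the indices one at a time, each in its cheapest bucket, incurs at most a fraction $1/q$ of this sum. So $\Phi$ grows by a factor of at most $1+\gamma/4$ per round. At the end,
$$k(i,\theta)\le\log_2(n^2d)+L\log_2(1+\gamma/4)\le\gamma L.\qquad\square$$

We let $i$ *take part* in the first $L_i=\lfloor w_i/\omega\rfloor\le L$ rounds. A bucket *holds* $i$ if $i$ takes part in that round and is assigned to that bucket. Since $\omega\le2\gamma\delta$ and $\omega\gamma L=2\gamma\delta$,
$$\omega L_i\le w_i\qquad\text{and}\qquad\omega(L_i-\gamma L)\ge(1-4\gamma)w_i.\tag{1}$$

### 4.2 MERGING THE CONTENTS OF A BUCKET

**Lemma 4.3.** *Let $D$ consist of the pieces $(\overline{B_i},w_i)$ for a $(\delta,\Delta)$-family. Let $\widetilde D$ have, for each of the $qL$ buckets, one piece of weight $\omega$ that excludes the union of the sets held by that bucket. Then $|c_{\widetilde D}(S)-c_D(S)|\le4\gamma\Delta$ for all nonempty $S$.*

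*Proof.* Fix $\theta\in S$ and let $K=\{i:S\subseteq B_i\}$, so that $c_D(S)=w(K)\le\Delta$.

Every bucket holding some $i\in K$ excludes all of $S$. If the round is not a collision for $(i,\theta)$, that bucket holds no other member of $K$. By (1), it follows that $c_{\widetilde D}(S)\ge(1-4\gamma)w(K)$.

Conversely, the buckets that hold a member of $K$ have total weight at most $w(K)$. For each $i\notin K$, fix a state $\theta_i\in S\setminus B_i$. Any other bucket that excludes all of $S$ holds some $i\notin K$ with $\theta\in B_i$, and it also holds a different set containing $\theta_i$. Its round is thus a collision for $(i,\theta_i)$. There are at most $d$ choices of $i$, so there are at most $d\gamma L$ such buckets. Their total weight is at most $2\gamma\Delta$. □

In the example of the introduction we can take $\Delta=2\ln2$. Lemmas 3.2, 3.3 and 4.3 then replace the $N$ tests by $O(\log N)$ pieces for any fixed error. Each new piece clears a whole pool of components.

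In general, some states are excluded by too much weight for the lemma to apply. When there is little conflict, those states are too implausible to matter.

**Theorem 4.4.** *Let $E=H\cup D$, where $H$ is any body and all weights in $D$ are at least $\delta$. Let $\kappa=\ln(F_H(\Theta)/F_E(\Theta))$ be the weight of conflict added by $D$, and put $R=\kappa+\ln(n/\varepsilon)$. There is a body $D'$ with*
$$O\big(\delta^{-1}\varepsilon^{-2}R^3\log(nR/\delta)\big)$$
*pieces such that $H\cup D'$ is $\varepsilon$-close to $E$. It can be computed deterministically in time polynomial in $n$, the number of pieces of $E$, $R$, $1/\delta$ and $1/\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/8$ and
$$\Delta=\ln\frac{\max_\theta F_H(\{\theta\})}{\max_\theta F_E(\{\theta\})}+\ln\frac n\eta .$$
This number is easy to compute. Its first term lies between $0$ and $\kappa+\ln n$, so $\Delta=O(R)$.

Let $C=\{\theta:c_D(\{\theta\})\le\Delta\}$. The sets $B_i=C\setminus A_i$, for the pieces of $D$, form a $(\delta,\Delta)$-family. Apply Lemma 4.3 to it with $\gamma=\eta/(4\Delta)$, and add the piece $(C,\Delta)$. This gives $D'$, with $qL+1$ pieces. Let $E'=H\cup D'$.

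For nonempty $S\subseteq C$ we have $|c_{E'}(S)-c_E(S)|\le\eta$. Lemma 3.2, applied in both directions, gives $F_{E'}(A\cap C)=e^{\pm\eta}F_E(A\cap C)$ for all $A$.

Under either body, a state $\theta\notin C$ survives with probability at most $e^{-\Delta}F_H(\{\theta\})\le\eta F_E(\Theta)/n$. Hence
$$|F_{E'}(A)-F_E(A)|\le(e^\eta-1+\eta)F_E(\Theta)\le3\eta F_E(\Theta),$$
and Lemma 3.3 completes the proof. □

The main case is that of a partial hierarchy $H$, whose weights may be arbitrary. The theorem then bounds how much of the discarded evidence must be remembered. For fixed $\delta,\varepsilon$ and $\kappa=O(\log n)$, the bound is $O(\log^4n)$ pieces. This covers the instances that Pinto Prieto and de Haan [2022, Theorem 3.1] use to prove #P-hardness, which have masses $1/2$ and no conflict.

The theorem can also be read as a statement about formulas. Take $H$ empty, and add a state that is never excluded. Then $F_E(A)$ is the probability of a monotone DNF with one term $T_\theta$ for each $\theta\in A$. So, for fixed $\varepsilon$, any monotone DNF with $n$ terms over uniform bits can be rewritten term by term over $O(\log^4n)$ independent biased bits, in such a way that *every* disjunction of its terms keeps its probability up to $\varepsilon$. DNF sparsification [Gopalan et al., 2013] instead reduces the number of terms of a single formula.

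## 5 PLACING ALL EVIDENCE IN FEW HIERARCHIES

We now remove the dependence on the weight of conflict.

**Theorem 5.1.** *Every body $E$ whose weights are all at least $\delta$ is $\varepsilon$-close to a union of*
$$O\big(\delta^{-1}\varepsilon^{-5}\log^7(n/\delta\varepsilon)\big)$$
*flat bodies. A randomized algorithm finds such a union with probability at least $3/4$, in time polynomial in $n$, the number of pieces of $E$, $1/\delta$ and $1/\varepsilon$.*

The proof has three steps. We divide the frame into clusters of states that the evidence treats alike. We then approximate the evidence within each cluster. Finally, we place the approximations side by side, so that all clusters share the same few hierarchies.

### 5.1 CLUSTERING THE FRAME

Let $\rho(\theta,\theta')=w(T_\theta\triangle T_{\theta'})$. This pseudometric is the total weight of the pieces that distinguish two states. We use the exponential-shift clustering of Miller et al. [2013], together with a bound on the number of clusters met in the style of Miller et al. [2015].

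**Lemma 5.2.** *For $0<\eta\le1/16$ there is a number $\Delta=O(\eta^{-1}\log^2(n/\eta))$, with $\Delta\ge\max(1,\ln n)$, such that the following holds. With probability at least $3/4$, a polynomial-time algorithm finds a partition of $\Theta$ into clusters $C$, each within distance $\Delta$ of a state $z_C$, such that for all $A$,*
$$\mathrm{Plau}_E(A)\le\sum_C\mathrm{Plau}_E(A\cap C)\le\mathrm{Plau}_E(A)+\eta.\tag{2}$$

*Proof.* We first show that the survivors lie close together. Since $F_E(\Theta)\ge e^{-(w(T_\theta)+w(T_{\theta'}))/2}$,
$$\Pr[\theta,\theta'\in X\mid X\ne\emptyset]=\frac{e^{-w(T_\theta\cup T_{\theta'})}}{F_E(\Theta)}\le e^{-\rho(\theta,\theta')/2}.$$
Put $R=2\ln(16n^3/\eta)$. Given $X\neq\emptyset$, the diameter of $X$ exceeds $R$ with probability at most $\eta/(16n)$.

Let $\beta=\ln(1+\eta/16)/(2R)$ and $\Delta=\ln(8n)/\beta$. Each state $z$ draws an independent exponential variable $\xi_z$ of rate $\beta$. Each state $\theta$ joins the cluster of the $z$ that maximizes $\xi_z-\rho(z,\theta)$. This maximum is at least $\xi_\theta\ge0$, so $\rho(z,\theta)\le\xi_z$. With probability at least $7/8$, all $\xi_z$ are at most $\Delta$.

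Fix a set $S$ of diameter at most $R$ and a state $\theta\in S$. Write $y_z=\xi_z-\rho(z,\theta)$ and $M_z=\max_{z'\ne z}y_{z'}$. If the cluster of $z$ meets $S$, then $y_z\ge M_z-2R$. Conditioning on the other variables and using the exponential tail,
$$\Pr[y_z\ge M_z-2R]\le e^{2\beta R}\Pr[y_z\ge M_z].$$
Summing over $z$ shows that $S$ meets at most $e^{2\beta R}=1+\eta/16$ clusters in expectation.

Let $\nu\geq 1$ be the number of clusters met by $X$, given $X\ne\emptyset$. Averaged over both $X$ and the partition, $\nu-1$ is at most $\eta/16+n\cdot\eta/(16n)=\eta/8$. By Markov's inequality, with probability at least $7/8$ the partition satisfies $\mathbb E_X[\nu-1]\le\eta$. Finally, the number of clusters met by $X\cap A$ lies between $\mathbf 1[X\cap A\ne\emptyset]$ and $\mathbf 1[X\cap A\ne\emptyset]+\nu-1$. Taking expectations gives (2). □

### 5.2 APPROXIMATING THE EVIDENCE WITHIN A CLUSTER

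Within a cluster, each piece singles out the states that it treats differently from the center. If the piece is evidence *against* those states, we merge it with the others in its bucket, as before. If it is evidence *for* them, we keep it separate, and trim it until it is disjoint from the others in its bucket.

**Lemma 5.3.** *Let all weights in $E$ be at least $\delta$, and let $C$ lie within distance $\Delta\ge\max(1,\ln n)$ of a state $z$. Let $\gamma,q,L$ be as in Section 4.1. One can construct a body $E_C$ consisting of*

*(a) $qL$ pieces that exclude only states in $C$, and*

*(b) $qL$ groups of pieces, where the focal elements in each group are pairwise disjoint subsets of $C$,*

*such that, with $W_C$ the total weight in (b), every $A\subseteq C$ satisfies*
$$e^{W_C}F_{E_C}(A)=e^{\pm20\gamma\Delta}\,e^{w(T_z)}F_E(A).$$

*Proof.* For $i\notin T_z$, let $B_i=C\setminus A_i$ and put $(\overline{B_i},w_i)$ in a body $E^-$. For $i\in T_z$, let $B_i=C\cap A_i$ and put $(B_i,w_i)$ in a body $E^+$. On subsets of $C$, the bodies $E^-\cup E^+$ and $E$ have the same function $F$. A state $\theta\in C$ lies in $B_i$ exactly when $i\in T_\theta\triangle T_z$. So the sets of either kind form a $(\delta,\Delta)$-family.

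Part (a) is the body $\widetilde E^-$ that Lemma 4.3 produces from $E^-$. For part (b), apply Lemma 4.2 to the sets of $E^+$. For each $i$ and each round $\ell\le L_i$, create a piece of weight $\omega$ with focal element
$$B_{i,\ell}=\{\theta\in B_i:\ \ell\text{ is not a collision for }(i,\theta)\}.$$
The sets that arise from one bucket are pairwise disjoint, and they form one group.

Let $v(S)$ be the total weight of the focal elements of $E^+$ that meet $S$, and define $\widetilde v(S)$ likewise for part (b). If $\theta\in B_i\cap S$, then $\theta\in B_{i,\ell}$ for at least $L_i-\gamma L$ rounds. So (1) gives
$$(1-4\gamma)v(S)\le\widetilde v(S)\le v(S).\tag{3}$$

Put $W=w(T_z)$, and let $E(t)$ be $E^-\cup E^+$ with the weights of $E^+$ multiplied by $t$. Then
$$c_{E(t)}(S)=c_{E^-}(S)+tW-tv(S),\qquad c_{E_C}(S)=c_{\widetilde E^-}(S)+W_C-\widetilde v(S).$$
Fix a nonempty $A\subseteq C$ and let $G(t)=e^{tW}F_{E(t)}(A)$, so that $G(1)=e^WF_E(A)$. By (3) and Lemmas 4.3 and 3.2,
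$$e^{-4\gamma\Delta}\,G(1-4\gamma)\le e^{W_C}F_{E_C}(A)\le e^{4\gamma\Delta}\,G(1).\tag{4}$$

It remains to compare $G(1-4\gamma)$ with $G(1)$. Condition on the Poisson counts $k=(k_i)$ of the pieces of $E^+$, and let $\varphi(k)$ be the conditional probability that a state of $A$ survives. Then
$$G(t)=\sum_k\varphi(k)\prod_i\frac{(tw_i)^{k_i}}{k_i!}.$$
This power series has nonnegative coefficients, so $\ln G$ is a convex function of $\ln t$.

For a single state $\theta$, the corresponding function is $G_\theta(t)=\exp(tv(\{\theta\})-c_{E^-}(\{\theta\}))$, where $v(\{\theta\})\le\Delta$. Since $\max_{\theta\in A}G_\theta\le G\le\sum_{\theta\in A}G_\theta$, we get $G(2)\le ne^\Delta G(1)\le e^{2\Delta}G(1)$. By convexity, and because $4\gamma\le1/2$,
$$\ln G(1)-\ln G(1-4\gamma)\le2\Delta\log_2\frac1{1-4\gamma}\le16\gamma\Delta.$$
Together with (4), this proves the lemma. □

### 5.3 JOINING THE CLUSTERS

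*Proof of Theorem 5.1.* Put $\eta=\varepsilon/8$ and take a partition from Lemma 5.2. Apply Lemma 5.3 to every cluster, with $\gamma=\eta/(20\Delta)$. Let $E'$ consist of all the bodies $E_C$ and one *selector* $(C,x_C)$ for each cluster, where
$$e^{x_C}-1=\Lambda e^{-w(T_{z_C})},\qquad\Lambda=\frac{\exp(\sum_CW_C)}{\eta\max_\theta F_E(\{\theta\})}.$$

Clusters are disjoint. So, for each $j\le qL$, the $j$-th pieces of type (a) from all clusters form one flat body, and the $j$-th groups of type (b) form another. The selectors form one more. The total is
$$2qL+1=O\big(\delta^{-1}\eta^{-2}\Delta^3\log(n\Delta/\delta)\big),$$
which is within the stated bound. Every step takes polynomial time.

It remains to prove closeness. Let $M=\sum_C(x_C+W_C)$. Consider the event that the selector of $C$ is active and some state of $A$ survives. It occurs exactly when three independent conditions hold:

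- the selector of $C$ is active;
- all selectors and type (b) pieces of the other clusters are inactive;
- some state of $A\cap C$ survives $E_C$.

By Lemma 5.3, its probability is
$$e^{-M}(e^{x_C}-1)\,e^{W_C}F_{E_C}(A\cap C)=e^{\pm\eta}\,e^{-M}\Lambda\,F_E(A\cap C).$$
These events are disjoint for different clusters. The probability that no selector is active is $e^{-M}\exp(\sum_CW_C)\le\eta\,e^{-M}\Lambda F_E(\Theta)$. With $b=e^M/(\Lambda F_E(\Theta))$, we obtain
$$e^{-\eta}\sum_C\mathrm{Plau}_E(A\cap C)\le bF_{E'}(A)\le e^{\eta}\sum_C\mathrm{Plau}_E(A\cap C)+\eta.$$
By (2), $|bF_{E'}(A)-\mathrm{Plau}_E(A)|\le4\eta$ for all $A$. Lemma 3.3 shows that $E'$ is $\varepsilon$-close to $E$. □

## 6 LIMITS OF APPROXIMATION

In the following results, the approximating body may use arbitrary focal elements, arbitrary weights, and hierarchies of any depth. The first shows that the assumption on the weights cannot be dropped.

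**Theorem$^\star$ 6.1.** *There is an $\varepsilon_0>0$ such that, for all large $N$, some body over $N+1$ states with all weights $\delta=1/N$ and weight of conflict $0$ is not $\varepsilon_0$-close to any union of fewer than $1/(2\delta)$ hierarchical bodies.*

A single piece is a hierarchical body. So the factor $1/\delta$ is optimal, up to logarithms, in both Theorem 4.4 and Theorem 5.1. The second result concerns the dependence on $n$.

**Theorem$^\star$ 6.2.** *There are $\varepsilon_0,c>0$ such that, for infinitely many $n$, some body over $n$ states with all masses $1/2$ and weight of conflict $0$ has the following property. If it is $\varepsilon_0$-close to a union of $h$ hierarchical bodies and $k$ further pieces, then*
$$h\ge c\log n\qquad\text{or}\qquad k\ge c\,\frac{\log^3n}{\log\log n}.$$

Thus the bound $O(\log^4n)$ of Section 4 is within a factor $O(\log n\log\log n)$ of optimal, even if the hierarchy may be redesigned freely. The three logarithms have two sources. To tell many original pieces apart, most of the new pieces that represent them must have weight about $1/\log n$ or less. To keep the number of surviving states stable, those light pieces must have total weight about $\log^2n$.

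## 7 CONCLUSION

The number of hierarchies needed to reproduce a body of evidence exactly is a chromatic number, which can be very large. If the weights are bounded below and a fixed additive error is allowed, it falls to a power of $\log n$. If the weight of conflict is also $O(\log n)$, the same holds for the number of pieces that must be discarded to reach one hierarchy.

These results concern representation, and they do not make exact combination tractable. Two flat bodies already suffice to count the vertex covers of a bipartite graph, which is #P-hard [Provan and Ball, 1983]. Moreover, an additive guarantee need not survive conditioning on a very implausible proposition.

Several questions remain open. For fixed $\delta$ and small fixed $\varepsilon$, the worst-case number of hierarchies lies between orders $\log n$ and $\log^7n$. In the low-conflict case, the exponent for the number of pieces lies between $3$ and $4$. We also do not know whether the dependence on $\kappa$ in Theorem 4.4 is necessary.

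## A ADDITIONAL PROOFS

Both lower bounds use a body $E$ with a state $*$ that no piece excludes. Let $E'$ be $\varepsilon_0$-close to $E$. Then $\mathrm{Plau}_{E'}(\{*\})\ge1-\varepsilon_0$. Deleting the pieces of $E'$ that exclude $*$ is the same as conditioning on the survival of $*$, so it changes each plausibility by at most $\varepsilon_0$. We may therefore assume that no piece of $E'$ excludes $*$, and that $F'=F_{E'}$ satisfies
$$|F'(A)-\mathrm{Plau}_E(A)|\le2\varepsilon_0\quad\text{for all }A.$$
The sets excluded by the pieces of one hierarchical body do not cross and all avoid $*$. Hence those that contain a given state form a chain.

Below, $T_\theta$, $w_j$ and survival refer to $E'$ unless stated otherwise. We write $o(1)$ for quantities that tend to $0$, uniformly in $E'$, as $\varepsilon_0\to0$ and $n\to\infty$.

*Proof of Theorem 6.1.* Let $\Theta=\{*\}\cup V$ with $|V|=N$, and let $E$ have the pieces $(\{*,x\},1/N)$ for $x\in V$. For nonempty $A\subseteq V$,
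$$\mathrm{Plau}_E(A)=e^{-1}\big(1+|A|(e^{1/N}-1)\big)=e^{-1}(1+|A|/N)+o(1).\tag{5}$$
Apply this to singletons and pairs, and use inclusion-exclusion. It gives $w(T_x)=1+o(1)$ and $w(T_x\cup T_{x'})=1+o(1)$ for all $x,x'\in V$. Also $e^{-c_{E'}(V)}\ge F'(V)=2/e+o(1)$.

Fix $x\in V$, and let $J$ be the set of pieces that exclude $x$ but not all of $V$. Then $w(J)=w(T_x)-c_{E'}(V)\ge\ln2-o(1)$.

Suppose that $E'$ is a union of $h$ hierarchical bodies. In each of them, the sets excluded by members of $J$ form a chain. Choose a state of $V$ outside the largest set of each nonempty chain. This gives a set $S$ of at most $h$ states, such that every $j\in J$ fails to exclude some $x_j\in S$.

The event that $j$ is the only active piece in $T_x\cup T_{x_j}$ has probability
$$(e^{w_j}-1)\,e^{-w(T_x\cup T_{x_j})}\ge w_j(e^{-1}-o(1)),$$
and on this event $x_j$ survives. These events are disjoint from one another and from the survival of $x$. So $F'(S\cup\{x\})\ge(1+\ln2)/e-o(1)$. By (5), $h+1\ge(\ln2-o(1))N$, and hence $h\ge N/2$. □

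*Proof of Theorem 6.2.* Let $p$ be a large prime and $r=\lfloor\frac12\log_2p\rfloor$. The *points* are the elements of $\{1,\dots,r\}\times\mathbb F_p$. The *lines* are the $p^2$ sets $\{(t,at+b):1\le t\le r\}$ with $a,b\in\mathbb F_p$. Each point lies on $p$ lines, and two lines share at most one point. The $r$ points of a uniformly random line are pairwise independent, and each is uniform in its column.

The frame consists of $*$, the points and the lines, so $\log n=\Theta(\log p)$. For each point $x$, the body $E$ has one piece of mass $1/2$ that excludes $x$ and all lines through $x$. Suppose that $E'$ consists of $h$ hierarchical bodies and $k$ further pieces. We may assume that $k\le\log^3p$.

*Step 1: points.* Under $E$, one point has plausibility $1/2$ and two points have plausibility $3/4$. Therefore, for distinct points $x,x'$,
$$w(T_x)=\ln2+o(1)\le0.7,\qquad w(T_x\cap T_{x'})=o(1).\tag{6}$$

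*Step 2: lines inherit evidence from their points.* We claim that, for each point $x$, fewer than $r2^r=o(p)$ lines $\lambda\ni x$ have $w(T_x\cap T_\lambda)<0.6$.

Suppose that $A$ is a set of $r2^r$ such lines. They are disjoint apart from $x$, so $\mathrm{Plau}_E(A)=1/2-o(1)$. Also $\mathrm{Plau}_E(A\cup\{x\})=\mathrm{Plau}_E(\{x\})$. Thus, under $E'$, the probability that some line of $A$ survives while $x$ does not is $o(1)$.

On the other hand, with probability at least $F'(A)=1/2-o(1)$, some $\lambda\in A$ survives all pieces outside $T_x$. Condition on those pieces and fix such a $\lambda$. Then $\lambda$ survives while $x$ does not with probability
$$e^{-w(T_x\cap T_\lambda)}-e^{-w(T_x)}\ge e^{-0.6}-1/2-o(1)>0.04.$$
This is a contradiction.

*Step 3: lines are insensitive to small changes of weight.* Let $a_j\ge0$ be any numbers, and put $\sigma^2=\sum_ja_j^2w_j$. We claim that all but $o(p^2)$ lines satisfy
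$$\sum_{j\in T_\lambda}a_jw_j\le10\sigma.\tag{7}$$

We may assume that $\sigma>0$. Each line meets at most $rp$ lines. So if at least $2^rrp=o(p^2)$ lines violate (7), there is a set $A$ of $2^r$ pairwise disjoint violating lines. Then $\mathrm{Plau}_E(A)\ge1-1/e$, and so $F'(A)\ge0.62$.

Let $Y$ be the number of survivors in $A$. Form $A^*$ by keeping each line of $A$ independently with probability $1/20$. Under $E$ each line has plausibility $2^{-r}$, so $\mathbb E\,\mathrm{Plau}_E(A^*)\le1/20$. Moreover, $\mathbb E\,F'(A^*)\ge(1-1/e)\Pr[Y\ge20]$. It follows that $\Pr[Y\ge20]\le0.1$.

Now add a second copy of each piece $j$, with weight $a_jw_j/(2\sigma)$. Each line of $A$ survives these copies with probability at most $e^{-5}$. The probability that $A$ has a survivor therefore falls to at most $0.1+20e^{-5}<0.24$.

However, adding the copies just changes the Poisson means from $w_j$ to $w_j(1+a_j/(2\sigma))$. The $\chi^2$-divergence of the new product law from the old one is
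$$\exp\Big(\sum_j\frac{a_j^2w_j}{4\sigma^2}\Big)-1=e^{1/4}-1.$$
By Cauchy-Schwarz, no probability changes by more than $\frac12\sqrt{e^{1/4}-1}<0.27$. Since $0.62-0.27>0.24$, we have a contradiction.

*Step 4: heavy pieces carry little of the evidence.* Let $s=\lfloor\ln p/\ln(k+2)\rfloor$, so that $s=\Omega(\log p/\log\log p)$. Call one of the $k$ further pieces *heavy* if its weight is at least $1/(10s)$, and *light* otherwise.

If the heavy pieces in $T_x$ have total weight at least $0.1$, then some set of at most $s$ of them does too. By (6), two points cannot share such a set. There are at most $(k+1)^s\le p$ such sets. So for all but $p$ of the $rp$ points, the heavy pieces in $T_x$ weigh less than $0.1$.

*Step 5: counting.* Let $\lambda$ be a uniformly random line. Let $f_j$ be the fraction of all points that piece $j$ excludes, and let $m_j$ be the number of points of $\lambda$ that it excludes. Pairwise independence gives $\mathbb E\,m_j=rf_j$ and $\mathrm{Var}\,m_j\le rf_j$. Averaging (6) over points and over pairs of points gives
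$$\sum_jw_jf_j\le0.7,\qquad\sum_jw_jf_j^2=o(1).$$
Consider
$$I=\sum_{x\in\lambda}w(T_x\cap T_\lambda)=\sum_{j\in T_\lambda}w_jm_j.$$
We always have $I\le0.7r$, and Step 2 gives $\mathbb E\,I\ge(0.6-o(1))r$.

Let $I_{\rm heavy}$ be the part of the last sum due to heavy pieces, and let $J$ be the set of all other $j\in T_\lambda$ with $m_j\ge1$. The inequality $y\le1+y^2/4$, applied to $y=m_j-rf_j$, yields
$$I\le I_{\rm heavy}+r\sum_{j\in T_\lambda}w_jf_j+w(J)+\frac14\sum_jw_j(m_j-rf_j)^2.$$
We bound the four terms in order.

- By Step 4, $\mathbb E\,I_{\rm heavy}\le(0.1+o(1))r$.
- By (7) with $a_j=f_j$, the second term is $o(r)$ for all but $o(p^2)$ lines.
- Within one hierarchical body, the sets excluded by members of $J$ form a chain. The smallest contains a point of $\lambda$, so by (6) their total weight is at most $0.7$. The light pieces have total weight at most $k/(10s)$. Applying (7) to their indicator gives $w(J)\le0.7h+\sqrt{10k/s}$ for all but $o(p^2)$ lines.
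- The last term has expectation at most $0.7r/4=0.175r$.

The exceptional lines contribute $o(r)$ to $\mathbb E\,I$. Combining the bounds, we find
$$0.3r\le0.7h+\sqrt{10k/s}$$
for small $\varepsilon_0$ and large $p$. So either $h\ge r/7=\Omega(\log n)$, or $k\ge r^2s/250=\Omega(\log^3n/\log\log n)$. □
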